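\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bc}{\mathbf{c}}\newcommand{\be}{\mathbf{e}}\newcommand{\bff}{\mathbf{f}}
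\newcommand{\bg}{\mathbf{g}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\cI}{\mathcal{I}}\newcommand{\cR}{\mathcal{R}}\newcommand{\cX}{\mathcal{X}}
\newcommand{\kw}{\kappa_{\mathrm{worst}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{Stable coded matrix computations with embeddings of bounded size
via sums of rotation and circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ramamoorthy and Tang improved the conditioning of coded matrix computation by
evaluating polynomials at rotation matrices or at circulant permutation
matrices. With $n$ workers and $s$ stragglers, their $2\times2$ embedding and
their roughly $n\times n$ embedding obey the same bound $O(n^{s+5.5})$ on the
worst-case condition number. We ask whether a larger embedding can help when
its size is not allowed to grow with $n$, and we show that it can. Our
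building block is the sum of a rotation and a multiple of a circulant
permutation. Such sums do not commute, but they admit a Lagrange interpolation
formula. For every $\eps>0$ we obtain two real schemes with storage fractions
exactly $1/k_A$, $1/k_B$ and the optimal threshold $k_Ak_B$. The first has a
size depending only on $\eps$ and condition number $O(e^{\eps n})$ for every
$s$. It applies to matrix-vector products, and to matrix-matrix products when
$k_A$ is a multiple of a constant determined by $\eps$. The second has a size
depending only on $s$ and $\eps$, applies to all $k_A$ and $k_B$, and has
condition number $O(n^{1/2+\eps})$ for fixed $s$. For $s\ge2$ no scheme of
bounded size attains $O(n^{1/2})$. The sizes we need are very large, so these
are asymptotic results.
\end{abstract}

\section{Introduction}
A distributed matrix product is delayed by its slowest workers, known as
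stragglers. Coded computation \cite{lee,yu} hands the workers linear
combinations of pieces of the input, so that the master node can finish as
soon as enough of them have replied. The last step is to solve a real linear
system that depends on which workers replied. A scheme can be trusted in finite
precision only if all of these systems are well conditioned.

Polynomial codes \cite{yu} need the fewest possible replies, but they lead to
real Vandermonde systems, which are exponentially ill conditioned \cite{pan}.
Ramamoorthy and Tang \cite{RT} replaced the real evaluation points by matrices.
They gave one scheme built from $2\times2$ rotations and another built from
circulant permutations of size at least $n$, the number of workers. Both have
worst-case condition number $O(n^{s+5.5})$ with $s$ stragglers. In the
experiments of \cite{RT} the two condition numbers are in fact equal. The
reason is that each family of matrices commutes, so each scheme splits into
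scalar codes with evaluation points on the unit circle.

This suggests that nothing is gained beyond size two. The size of an embedding
is the number of pieces into which a worker's share is cut, and it multiplies
the cost of encoding and decoding. It is therefore natural to keep it bounded,
as the rotation scheme does, and to ask the following.
\begin{quote}
\emph{How small can the worst-case condition number be if the embedding may
have any size that does not depend on the number of workers?}
\end{quote}
We answer this at the level of exponents in two regimes. When $s$ is fixed, the
infimum of the achievable exponents of $n$ is $1/2$ for every $s\ge2$, and it
is not attained. When $s$ is proportional to $n$, the infimum of the achievable
exponential rates is zero (under a divisibility condition in the matrix-matrix
case). Both constructions start by \emph{adding} the two kinds of matrices that
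\cite{RT} uses separately.

Section~\ref{sec:form} fixes the model, and Section~\ref{sec:back} reviews
earlier work and lists our results. Sections~\ref{sec:many} and~\ref{sec:few}
give the schemes for an arbitrary and for a fixed number of stragglers.
Section~\ref{sec:comp} contains lower bounds and comparisons, and
Section~\ref{sec:conc} lists what remains open. Some proofs are deferred to the
Appendix.

\section{Problem Formulation}\label{sec:form}
We use the column-wise model of \cite{RT}. We write $[m]=\{0,\dots,m-1\}$ and
$\mathrm i=\sqrt{-1}$, and $\|\cdot\|$ is the Euclidean or spectral norm.

The master wants $\bA^T\bB$, where $\bA\in\mathbb R^{t\times d_A}$ and
$\bB\in\mathbb R^{t\times d_B}$. It cuts $\bA$ into $k_A\ell_A$ equal
block-columns and $\bB$ into $k_B\ell_B$ equal block-columns. A \emph{scheme of
size $(\ell_A,\ell_B)$} consists of real matrices
\[
\bG^A_i\in\mathbb R^{k_A\ell_A\times\ell_A},\qquad
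\bG^B_i\in\mathbb R^{k_B\ell_B\times\ell_B},\qquad i\in[n].
\]
Worker $i$ receives the $\ell_A$ combinations of the block-columns of $\bA$
given by the columns of $\bG^A_i$, and likewise for $\bB$. It thus stores
fractions $1/k_A$ and $1/k_B$ of the inputs. It returns all $\ell_A\ell_B$
pairwise products. These are the combinations of the unknown blocks of
$\bA^T\bB$ given by the columns of $\bG_i=\bG^A_i\otimes\bG^B_i$. The
matrix-vector problem is the case $k_B=\ell_B=1$ and $\bG^B_i=1$.

Put $k=k_Ak_B$ and $s=n-k$. For $\cI\subseteq[n]$ with $|\cI|=k$, the
\emph{recovery matrix} $\bG_\cI$ is the square matrix with block-columns
$\bG_i$, $i\in\cI$. If all of these are nonsingular, then any $k$ workers
suffice and the scheme has \emph{threshold} $k$. This threshold is optimal
\cite{yu}.

\begin{definition}{\it Worst-case condition number.}
Let $\kappa(\bM)=\|\bM\|\,\|\bM^{-1}\|$, with $\kappa(\bM)=\infty$ for singular
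$\bM$. We set $\kw=\max_{|\cI|=k}\kappa(\bG_\cI)$.
\end{definition}
Our aim is to make $\kw$ small while $\ell_A$ and $\ell_B$ stay bounded as $n$
grows.

\section{Background, Related Work and Summary of Contributions}\label{sec:back}
Fahim and Cadambe \cite{FC} obtained $\kw=O(n^{2s})$ from Chebyshev
polynomials, and \cite{RT} obtained $O(n^{s+5.5})$. Vandermonde matrices on
roots of unity are also estimated in \cite{MH}. When $s$ is proportional to
$n$, the recovery matrices of \cite{RT} include contiguous submatrices of the
Fourier matrix. These are exponentially ill conditioned \cite{pan,barnett}, and
Shah and Urschel \cite{SU} have determined the exact rate. Finding stable
schemes for large $s$ is posed as a problem at the end of \cite{RT}.

Random coefficients are used in \cite{CD,RKRP}. For a Gaussian generator matrix
with $n/k$ tending to a constant larger than one, Shmalo \cite{shmalo} showed
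that the least singular value over all recovery sets is
$\binom nk^{-1+o(1)}$ in the real case and $\binom nk^{-1/2+o(1)}$ in the
complex case. The convolutional codes of \cite{DRV} use storage fractions
larger than $1/k_A$ and $1/k_B$, so they fall outside our model. In every
published upper bound that we know for this model and general $s$, the exponent
of $n$ grows linearly with $s$.

The closest precedent for a gain from noncommuting blocks is Radon--Hurwitz
theory, which provides linear spaces of scaled orthogonal matrices (see
\cite{FGI} for its use in subspace packing). A grid in such a space has well
conditioned pairwise differences, and this readily gives the matrix-vector case
$s=2$ of our Theorem~\ref{thm:few}. Beyond two stragglers, pairwise differences
do not in general control a block Vandermonde matrix \cite{DTW}. We single out
a class of matrices for which they do.

Several of our tools are classical. Identity \eqref{eq:potter} is due to Potter
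\cite{potter}. Evaluation and division of matrix polynomials are treated in
\cite{DTW}. Assigning separate tensor factors to different nodes is familiar
from array codes for storage \cite{YB}. Definition~\ref{def:perfect} is a
quantitative matrix version of Mahler's perfect systems \cite{mahler}, and
Lemma~\ref{lem:product} is an invariant-cone argument of the usual kind. The
smallest-square step in the proof of Theorem~\ref{thm:commuting} is borrowed
from a proof of the planar separator theorem \cite{HP}.

\begin{table}[t]
\centering
\caption{Worst-case condition numbers at the optimal threshold. M-V and M-M
stand for matrix-vector and matrix-matrix. Bounds that are powers of $n$ are
for fixed $s$.}
\label{tab}
\begin{tabular}{|l|l|l|l|}\hline
Scheme & Problem & Size $\ell_A$ & $\kw$\\ \hline
Chebyshev \cite{FC} & M-M & $1$ & $O(n^{2s})$\\
Rotation \cite{RT} & M-V, M-M & $2$ & $O(n^{s+5.5})$\\
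Circulant \cite{RT} & M-V, slightly more storage & about $n$ & $O(n^{s+5.5})$\\ \hline
Theorem~\ref{thm:many} & M-V; M-M if $N\mid k_A$; every $s$ & $2N^N$
 & $O_N(n^{3/2}(11N)^{2n/N})$\\
Theorem~\ref{thm:few} & M-V, M-M & $\ell(s,\eps)$ & $O(n^{1/2+\eps})$\\ \hline
Any scheme (Theorem~\ref{thm:lower}) & M-V, M-M; $s\ge2$ & fixed
 & $\Omega(n^{1/2+1/(\ell_A\ell_B)})$\\
Commuting evaluation (Theorem~\ref{thm:commuting}) & M-V & any
 & $\Omega(n^{(s-1)/2})$\\ \hline
\end{tabular}
\end{table}

\subsection{Summary of contributions}
Our schemes use real arithmetic, and each worker performs as many
multiplications as in a polynomial code. Table~\ref{tab} compares them with
earlier work.
\begin{itemize}
\item For every $\eps>0$, one fixed size gives $\kw=O(e^{\eps n})$ for all $n$
and $s$ (Theorem~\ref{thm:many}). The scheme is an explicit polynomial code
evaluated at matrices. In the matrix-matrix case it requires $k_A$ to be a
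multiple of a constant $N(\eps)$.
\item For every $s$ and $\eps>0$, one fixed size gives $\kw=O(n^{1/2+\eps})$
for all $k_A$ and $k_B$ (Theorem~\ref{thm:few}). The main step multiplies the
length of a code without enlarging its matrices.
\item For $s\ge2$ the exponent $1/2$ cannot be reached with bounded size
(Theorem~\ref{thm:lower}). For matrix-vector products, evaluating polynomials
at commuting matrices of any size forces an exponent linear in $s$, and a
positive exponential rate when $s$ and $k$ are proportional to $n$
(Theorem~\ref{thm:commuting}).
\end{itemize}

\section{Schemes for an Arbitrary Number of Stragglers}\label{sec:many}
It is convenient to design complex matrices and make them real afterwards.

\begin{definition}{\it Rotation embedding.}
For a complex square matrix $\bX$, let $\cR(\bX)$ be the real matrix of twice
the size obtained by replacing each entry $\rho e^{\mathrm i\theta}$ with
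$\rho\left[\begin{smallmatrix}\cos\theta&-\sin\theta\\
\sin\theta&\cos\theta\end{smallmatrix}\right]$. All $2\times2$ rotations have
the same eigenvectors. Hence there is a unitary $\bQ$, depending only on the
size of $\bX$, with
\begin{equation}\label{eq:real}
\cR(\bX)=\bQ\,\diag(\bX,\overline{\bX})\,\bQ^*.
\end{equation}
\end{definition}

\begin{definition}{\it The matrices $\bD$ and $\bP$.}
For $N\ge2$ let $\omega=e^{2\pi\mathrm i/N}$ and
$\bD=\diag(1,\omega,\dots,\omega^{N-1})$. Let $\bP$ be the $N\times N$
circulant permutation with $(\bP\by)_r=\by_{r+1\bmod N}$. Then
$\bP\bD=\omega\bD\bP$ and $\bD^N=\bP^N=\bI$.
\end{definition}

For $|\alpha|=1$, the matrix $\cR(\alpha\bD)$ is a direct sum of plane
rotations. We need two identities. The Gaussian binomial coefficients
$\binom Np_\omega$ vanish for $0<p<N$, so \cite{potter}
\begin{equation}\label{eq:potter}
\bY\bY'=\omega\bY'\bY\quad\Longrightarrow\quad(\bY+\bY')^N=\bY^N+\bY'^N.
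\end{equation}
Next, put $\bT_\alpha(z)=\bP^{-1}(z\bI-\alpha\bD)$. Moving all factors
$\bP^{-1}$ to the right gives
\begin{equation}\label{eq:T}
\bT_\alpha(z)^N=\prod_{p=1}^N(z\bI-\alpha\omega^{-p}\bD)=(z^N-\alpha^N)\bI.
\end{equation}
The same computation is valid if $z$ is replaced by a matrix that commutes with
$\bD$ and $\bP$.

\begin{example}\label{eg}
Let $\bX_i=\bD+w_i\bP$ with distinct small scalars $w_i$. These matrices do not
commute. However, the polynomials $\bP^{-1}(z\bI-\bX_i)=\bT_1(z)-w_i\bI$ do, and
they can take the place of the factors $z-x_i$ in Lagrange's formula. On the
unit circle, a product of scalar factors $z-x_i$ with $x_i$ near $1$ can nearly
double with each factor. By \eqref{eq:T}, a long product of the matrix factors
grows by at most about $2^{1/N}$ per factor. This $N$-th root is the source of
our gain.
\end{example}

\subsection{Interpolation at Compatible Matrices}
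\begin{definition}{\it Compatible family.}
Square matrices $\bX_i$ of a common size are \emph{compatible} if there are
unitary matrices $\bU_i$, called multipliers, such that the polynomials
$\bZ_i(z)=\bU_i(z\bI-\bX_i)$ commute pairwise.
\end{definition}
Any family of scalars is compatible. Multiplying all members of a compatible
family by one nonzero scalar keeps it compatible.

\begin{lemma}\label{lem:lagrange}
Let $\bX_0,\dots,\bX_{m-1}$ be compatible, with nonsingular pairwise
differences. Let $\bV$ be the block Vandermonde matrix whose $(r,i)$-th block
is $\bX_i^r$, for $r,i\in[m]$. Define
\[
\bL_i(z)=\prod_{i'\ne i}\bZ_{i'}(z),\qquad
\bM_i=\prod_{i'\ne i}\bU_{i'}(\bX_i-\bX_{i'}),
\]
where both products are taken in the same, arbitrary, order. Then $\bV$ is
nonsingular and
\[
\|\bV^{-1}\|\le\sqrt m\,\max_i\Big(\|\bM_i^{-1}\|\max_{|z|=1}\|\bL_i(z)\|\Big).
\]
\end{lemma}
\begin{proof}
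For a polynomial $\bg(z)=\sum_r\bg_rz^r$ with row vector coefficients, put
$\bg(\bX)=\sum_r\bg_r\bX^r$. Every polynomial of the form
$\tilde\bg(z)\bZ_i(z)$ vanishes at $\bX_i$. Division by $z\bI-\bX_i$ gives
$\bg=\bg(\bX_i)+\tilde\bg\bZ_i$ for some $\tilde\bg$. Multiply this on the
right by $\bZ_{i'}$, use $\bZ_i\bZ_{i'}=\bZ_{i'}\bZ_i$, and evaluate at
$\bX_i$. The result is
\begin{equation}\label{eq:mult}
(\bg\bZ_{i'})(\bX_i)=\bg(\bX_i)\,\bU_{i'}(\bX_i-\bX_{i'}).
\end{equation}
Given row vectors $\bc_0,\dots,\bc_{m-1}$, let
$\bff(z)=\sum_i\bc_i\bM_i^{-1}\bL_i(z)$, which has degree less than $m$. By
\eqref{eq:mult}, the $i$-th term takes the value $\bc_i$ at $\bX_i$ and the
value zero at every other $\bX_{i'}$. Hence
$[\bff_0,\dots,\bff_{m-1}]\bV=[\bc_0,\dots,\bc_{m-1}]$, and $\bV$ is
nonsingular. By Parseval's identity, the coefficient vector of $\bff$ has norm
at most $\max_{|z|=1}\|\bff(z)\|$. The bound follows from
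$\sum_i\|\bc_i\|\le\sqrt m\,\|[\bc_0,\dots,\bc_{m-1}]\|$.
\end{proof}

In a tensor power of a space, $\bM^{(j)}$ denotes $\bM$ acting on the $j$-th
factor and the identity on the others.

\begin{lemma}\label{lem:compose}
For each $j\in[b]$, let $\alpha_j\in\mathbb C$ and let $\mathcal W_j$ be a
compatible family of $L\times L$ matrices. Then the matrices
\[
\bX_{j,\bW}=(\alpha_j\bD\otimes\bI+\bP\otimes\bW)^{(j)},\qquad
j\in[b],\ \bW\in\mathcal W_j,
\]
on $(\mathbb C^N\otimes\mathbb C^L)^{\otimes b}$ are compatible. If $\bW$ has
multiplier $\bU$, then $\bX_{j,\bW}$ has multiplier
$(\bP^{-1}\otimes\bU)^{(j)}$. If $\bW^N=c\bI$, then
$\bX_{j,\bW}^N=(\alpha_j^N+c)\bI$.
\end{lemma}
\begin{proof}
Polynomials with different $j$ act on different factors, so they commute.
Within the $j$-th factor,
\[
(\bP^{-1}\otimes\bU)(z\bI-\alpha_j\bD\otimes\bI-\bP\otimes\bW)
=\bT_{\alpha_j}(z)\otimes\bU-\bI\otimes\bU\bW .
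\]
This is the image of $\bU(y\bI-\bW)$ under the ring homomorphism
$\sum_ry^r\bM_r\mapsto\sum_r\bT_{\alpha_j}(z)^r\otimes\bM_r$. So these
polynomials commute as well. The last statement is \eqref{eq:potter}.
\end{proof}

\subsection{Distributed Matrix-Vector and Matrix-Matrix Multiplication}
Algorithm~\ref{alg:many} divides the workers into at most $N$ groups and treats
each group as in Example~\ref{eg}. The scalars $w_i$ are chosen so that
$\bX_i^N$ is a scalar of modulus one. This lets us encode $\bB$ with
$2\times2$ rotations, in the manner of \cite{RT}.

\begin{algorithm}[t]
\caption{Encoding for an arbitrary number of stragglers}\label{alg:many}
\textbf{Input:} $N\ge4$ and $n\ge k_Ak_B$. In the matrix-matrix case,
$N\mid k_A$.\\
\textbf{Output:} $\bG^A_i$ and $\bG^B_i$ for $i\in[n]$.
\begin{algorithmic}
\STATE Let $m=\lceil n/N\rceil$, and let $\alpha_j=e^{2\pi\mathrm ij/N^2}$ for
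$j\in[N]$.
\FOR{$i=jm+p\in[n]$, where $j\in[N]$ and $p\in[m]$}
\STATE Choose $c_i$ with $|c_i|=1$ and $|c_i-\omega^j|=(p/(mN))^N$. Choose
$w_i$ with $w_i^N=c_i-\omega^j$.
\STATE Let $\bX_i=(\alpha_j\bD+w_i\bP)^{(j)}$, acting on
$(\mathbb C^N)^{\otimes N}$.
\STATE The $u$-th block of $\bG^A_i$ is $\cR(\bX_i)^u$, for $u\in[k_A]$.
\STATE In the matrix-matrix case, the $v$-th block of $\bG^B_i$ is
$\cR(c_i)^{vk_A/N}$, for $v\in[k_B]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:many}
Let $N\ge4$ and $n\ge k$. Consider the matrix-vector problem, or the
matrix-matrix problem with $N\mid k_A$. The scheme of Algorithm~\ref{alg:many}
has $\ell_A=2N^N$, $\ell_B\le2$, threshold $k$, and
\[
\kw\le3\cdot8^{N^2}\,n^{3/2}\,(11N)^{2n/N}.
\]
In particular, if $2\ln(11N)/N<\eps$, then $\kw=O(e^{\eps n})$ uniformly in
$s$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:compose} with $L=1$, the $\bX_i$ are compatible, with
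multiplier $(\bP^{-1})^{(j)}$ in group $j$, and $\bX_i^N=c_i\bI$. Also
$|w_i|=p/(mN)<1/N$. Fix $\cI$, and let $\bV$ have the blocks $\bX_i^r$ for
$r\in[k]$ and $i\in\cI$.

\emph{Reduction to $\bV$.} In the matrix-vector case, \eqref{eq:real} shows
that $\bG_\cI$ is unitarily equivalent to $\diag(\bV,\overline\bV)$. In the
matrix-matrix case, apply \eqref{eq:real} to both Kronecker factors and permute
rows and columns. This turns $\bG_\cI$ into a direct sum of four matrices: the
two with blocks
\[
\bX_i^u\,c_i^{\pm vk_A/N}=\bX_i^{u\pm vk_A},\qquad
(u,v)\in[k_A]\times[k_B],\ i\in\cI,
\]
and their complex conjugates. The plus sign gives $\bV$ up to the order of the
rows. With the minus sign, the exponents are $k$ consecutive integers starting
at $-(k_B-1)k_A$, which is a multiple of $N$. This gives $\bV$ with each
block-column multiplied by a scalar of modulus one. So in both cases
$\kappa(\bG_\cI)=\kappa(\bV)$.

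Since $|c_i|=1$, we have $\|\bX_i^r\|\le(1+1/N)^N\le3$ for all $r\ge0$. Hence
$\|\bV\|\le3k$. We bound $\|\bV^{-1}\|$ by Lemma~\ref{lem:lagrange}, ordering
the products by groups. Put $\nu=2^{1/N}$ and $\mu=(2/N)^{1/N}$. Note that
$3/4\le\mu\le1$, and so $\mu-1/N\ge1/2$.

\emph{The product $\bL_i$.} Let $|z|=1$ and $\bT=\bT_{\alpha_j}(z)$. We have
$\|\bT\|\le2$, and $\|\bT^N\|\le2$ by \eqref{eq:T}. Thus
$\|\bT^r\|\le2^N\nu^r$ for all $r\ge0$. Expanding a product of $q$ factors
$\bT-w_{i'}\bI$ shows that its norm is at most $2^N(\nu+1/N)^q$. Multiplying
over the groups,
\begin{equation}\label{eq:Lbound}
\|\bL_i(z)\|\le2^{N^2}(\nu+1/N)^n\le2^{N^2}(2e)^{n/N}.
\end{equation}

\emph{Factors of $\bM_i$ from other groups.} Let $i$ lie in group $j$, and let
$j'\ne j$. A worker $i'$ in group $j'$ contributes the factor $\bS-w_{i'}\bI$,
where
\[
\bS=(\bP^{-1})^{(j')}\big(\bX_i-\alpha_{j'}\bD^{(j')}\big).
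\]
The matrix $\bX_i$ commutes with $\bP^{(j')}$ and $\bD^{(j')}$, so
\eqref{eq:T} gives $\bS^N=(c_i-\omega^{j'})\bI$. Here
$|c_i-\omega^{j'}|\ge4/N-N^{-N}\ge\mu^N$. For $r\ge0$, choose $r'\in[N]$ with
$N\mid r+r'$. Since $\|\bS\|\le3$,
\[
\|\bS^{-r}\|\le3^{r'}\mu^{-(r+r')}\le4^N\mu^{-r}.
\]
Now expand $(\bS-w\bI)^{-1}=\sum_{r\ge0}w^r\bS^{-r-1}$ and multiply the series
before taking norms. The inverse of a product of $q$ factors from group $j'$
then has norm at most $4^N(\mu-1/N)^{-q}$. Together, the groups $j'\ne j$
contribute to $\|\bM_i^{-1}\|$ a factor of at most
\begin{equation}\label{eq:Mother}
4^{N^2}(\mu-1/N)^{-n}
=4^{N^2}\mu^{-n}\Big(1+\frac1{\mu N-1}\Big)^n
\le4^{N^2}(e^2N/2)^{n/N}.
\end{equation}

\emph{Factors of $\bM_i$ from the same group.} For $i=jm+p$ and $i'=jm+p'$, the
factor is the scalar $w_i-w_{i'}$. Its modulus is at least $|p-p'|/(mN)$, a
number less than one. So the product of these factors has modulus at least
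\begin{equation}\label{eq:Msame}
\frac{p!\,(m-1-p)!}{(mN)^{m-1}}\ge\frac{(m-1)!}{(2mN)^{m-1}}
\ge(2eN)^{-(m-1)}\ge(2eN)^{-n/N}.
\end{equation}

All factors of $\bM_i$ are therefore nonsingular. Combining
\eqref{eq:Lbound}--\eqref{eq:Msame} gives
$\|\bV^{-1}\|\le\sqrt k\,8^{N^2}(2e^4N^2)^{n/N}$, and $2e^4<11^2$.
\end{proof}

\begin{remark}
For matrix-vector products, let $N$ be the largest integer with $2N^N\le n$.
The embedding is then no larger than the circulant embedding of \cite{RT}, and
Theorem~\ref{thm:many} gives the subexponential bound
$\kw\le\exp(O(n(\ln\ln n)^2/\ln n))$ for every $s$.
\end{remark}

\noindent{\bf Complexity Analysis:} Encoding takes
$O(nt(\ell_Ad_A+\ell_Bd_B))$ operations. Each worker performs $O(td_Ad_B/k)$
operations, whatever the size of the scheme. With $L=\ell_A\ell_B$, decoding
takes $O((kL)^3+kLd_Ad_B)$ operations. For fixed $N$, these are the orders of
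growth of the rotation scheme of \cite{RT}.

\section{Schemes for a Fixed Number of Stragglers}\label{sec:few}
Fix $s\ge1$. Iterating Lemma~\ref{lem:compose} produces many matrices that are
far apart, but their size grows with their number. We therefore iterate it only
a bounded number of times. We then lengthen the resulting code by ordinary
matrix products, which do not change the size.

\subsection{The Seed Family}
\begin{lemma}\label{lem:tree}
Let $N\ge2$ and $J=2^{N(N-1)}$. There are real matrices $\bY_x$, $x\in[J]$, of
a common size $\ell\le2N^{2^{N^2}}$, with $\|\bY_x\|\le2$ and the following
property. For any $m\le s$ distinct indices $x_0,\dots,x_{m-1}$ and any
$p\in[s]$, the matrix with blocks $\bY_{x_i}^{p+r}$, $r,i\in[m]$, has an
inverse of norm at most $2^{6Ns}$.
\end{lemma}
The proof is in Appendix~\ref{app:tree}. What matters is that $\log J$ is
quadratic in $N$, while the logarithm of the bound is linear in $N$.

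For a polynomial $\bff(\xi)=\sum_r\bff_r\xi^r$ with real column vector or
matrix coefficients, put $|\bff|=\sum_r\|\bff_r\|$. This norm is
submultiplicative. Let $\bff_{<m}$ be the part of $\bff$ of degree less than
$m$. Given a family $(\bF_x)$ of square matrix polynomials, a \emph{combination
of order $m$} is an expression
\[
\bff=\sum_x\bF_x\bc_x,\qquad\deg\bc_x<m_x,\qquad\sum_xm_x=m .
\]
Here the $m_x$ are nonnegative integers, the $\bc_x$ are vector polynomials,
and $\bc_x=0$ when $m_x=0$.

\begin{definition}{\it Perfect families and seeds.}\label{def:perfect}
A family with $\bF_x(0)=\bI$ for all $x$ is \emph{$(K,\Gamma)$-perfect} if
every combination of order $m\le s$ satisfies
\[
\text{(a)}\quad\sum_x|\bc_x|\le K\,|\bff_{<m}|,\qquad\qquad
\text{(b)}\quad|\bff|\le\Gamma\,|\bff_{<m}|.
\]
It is a \emph{$K$-seed} if it satisfies (a) and $|\bF_x|\le K$ for all $x$.
\end{definition}

Condition (b) is used as follows. Let $m\ge1$ and $0<\theta\le1$. Write
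$\bff(\theta\xi)=\bg(\xi)+\be(\xi)$, where $\bg$ is the part of degree less
than $m$. Then
\begin{equation}\label{eq:contract}
|\bg|\ge\theta^{m-1}|\bff_{<m}|,\qquad
|\be|\le\theta^m|\bff|\le\theta\,\Gamma\,|\bg| .
\end{equation}

\begin{lemma}\label{lem:seed}
Let $\lambda=2^{-7Ns}$ and $K=\lambda^{-s^2}$. With $\bY_x$ from
Lemma~\ref{lem:tree}, the polynomials
\[
\bF_x(\xi)=\sum_{p=0}^{s-1}\lambda^{p^2}\,\bY_x^p\,\xi^p,\qquad x\in[J],
\]
form a $K$-seed. So do $(\bF_x\otimes\bI)$ and $(\bI\otimes\bF_x)$, for an
identity matrix of any size.
\end{lemma}
The proof is in Appendix~\ref{app:seed}.

\subsection{Lengthening Without Enlarging}
In the next lemma, neither $\Gamma$ nor $\delta$ depends on $K'$. It can
therefore be iterated at the cost of a fixed factor per step.

\begin{lemma}\label{lem:product}
Let $(\bF_x)$ be a $K$-seed. Put $\Gamma=4K^2$, $\delta=1/(8K^4)$ and
$\Lambda=2K\delta^{1-s}$. If $(\bH_y)$ is a $(K',\Gamma)$-perfect family of the
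same matrix size, then the family $\bF_x(\xi)\bH_y(\delta\xi)$, indexed by the
pairs $(x,y)$, is $(\Lambda K',\Gamma)$-perfect.
\end{lemma}
\begin{proof}
Let $\bff$ be a combination of order $m\le s$ of the new family, with
coefficients $\bc_{xy}$ of degree less than $m_{xy}$. Define $\tilde\bc_{xy}$
by $\bc_{xy}(\xi)=\tilde\bc_{xy}(\delta\xi)$. Then
\[
\bff(\xi)=\sum_x\bF_x(\xi)\,\bff^x(\delta\xi),\qquad\text{where }
\bff^x=\sum_y\bH_y\tilde\bc_{xy}
\]
is a combination of order $m_x=\sum_ym_{xy}$. Discard the $x$ with $m_x=0$. As
in \eqref{eq:contract}, write $\bff^x(\delta\xi)=\bg_x+\be_x$ with
$\deg\bg_x<m_x$ and $|\be_x|\le\delta\Gamma|\bg_x|$. Put
$\Sigma=\sum_x|\bg_x|$.

The sum $\sum_x\bF_x\bg_x$ is a combination of order $m$ of the seed. It
differs from $\bff$ by a polynomial of norm at most $K\delta\Gamma\Sigma$. By
(a) for the seed,
\[
\Sigma\le K|\bff_{<m}|+K^2\delta\Gamma\Sigma=K|\bff_{<m}|+\Sigma/2 .
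\]
Thus $\Sigma\le2K|\bff_{<m}|$. It follows that
$|\bff|\le K(1+\delta\Gamma)\Sigma\le4K^2|\bff_{<m}|$, which is (b). Finally,
(a) for $(\bH_y)$ and \eqref{eq:contract} give
\[
\sum_{x,y}|\bc_{xy}|\le\sum_{x,y}|\tilde\bc_{xy}|
\le K'\sum_x|\bff^x_{<m_x}|\le K'\delta^{1-s}\Sigma
\le\Lambda K'|\bff_{<m}|.\qedhere
\]
\end{proof}

\subsection{Distributed Matrix-Vector and Matrix-Matrix Multiplication}
The scheme, given in Algorithm~\ref{alg:few}, has $k$ uncoded workers and $s$
parity workers. It uses a constant $\beta=\beta(s)\ge1$ such that
\begin{equation}\label{eq:beta}
|\bg|\le\beta\max_{r\in R}\|\bg(r/s)\|
\end{equation}
for every nonempty $R\subseteq[s]$ and every vector polynomial $\bg$ of degree
less than $|R|$. Such a constant exists by scalar Lagrange interpolation.

\begin{algorithm}[t]
\caption{Encoding for a fixed number of stragglers}\label{alg:few}
\textbf{Input:} $s\ge1$, $\eps>0$, $k_A$ and $k_B$.\\
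\textbf{Output:} Encoding matrices for $n=k_Ak_B+s$ workers.
\begin{algorithmic}
\STATE Let $N=1+\lceil32s^4/\eps\rceil$. Take $J,\ell,\bF_x,K,\Gamma,\delta$
from Lemmas~\ref{lem:tree}--\ref{lem:product}.
\STATE Let $\eta=1/(2\beta\Gamma)$, and let $\xi_r=\eta r/s$ for $r\in[s]$.
\STATE Let $h_A=\lceil\log_Jk_A\rceil$ and $h_B=\lceil\log_Jk_B\rceil$. For
$u\in[k_A]$ and $v\in[k_B]$ with base-$J$ digits $u_q$ and $v_q$, form the
products, ordered from left to right,
\[
\bF^A_u(\xi)=\prod_{q=0}^{h_A-1}\bF_{u_q}(\delta^q\xi),\qquad
\bF^B_v(\xi)=\prod_{q=0}^{h_B-1}\bF_{v_q}(\delta^{h_A+q}\xi).
\]
An empty product is the identity, and $\bF^B_0=1$ in the matrix-vector case.
\STATE Uncoded worker $(u,v)$: block $u$ of $\bG^A$ and block $v$ of $\bG^B$
are identities, and all other blocks are zero.
\STATE Parity worker $r\in[s]$: block $u$ of $\bG^A$ is
$k_A^{-1/2}\bF^A_u(\xi_r)^T$, and block $v$ of $\bG^B$ is
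$k_B^{-1/2}\bF^B_v(\xi_r)^T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:few}
For every $s\ge1$ and $\eps>0$ there are $\ell$ and $C$, depending only on $s$
and $\eps$, with the following property. For all $k_A,k_B\ge1$ and
$n=k_Ak_B+s$, the scheme of Algorithm~\ref{alg:few} has
$\ell_A,\ell_B\le\ell$, threshold $k_Ak_B$, and
\[
\kw\le C\,n^{1/2+\eps}.
\]
\end{theorem}
\begin{proof}
Put $\bH_{uv}=\bF^A_u\otimes\bF^B_v$ and $h=h_A+h_B$. The one-element family
$\{\bI\}$ is $(1,\Gamma)$-perfect. Apply Lemma~\ref{lem:product} to it $h_B$
times with the seed $(\bI\otimes\bF_x)$, and then $h_A$ times with the seed
$(\bF_x\otimes\bI)$. The resulting family contains $(\bH_{uv})$, which is
therefore $(\Lambda^h,\Gamma)$-perfect. Since $K=2^{7Ns^3}$ and
$\Lambda\le(2K)^{4s}$,
\[
\frac{\log_2\Lambda}{\log_2J}\le\frac{32Ns^4}{N(N-1)}\le\eps .
\]
Also $h\le2+\log_Jk$. Hence $\Lambda^h\le\Lambda^2n^\eps$.

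Let $\bPhi$ be the $s\times k$ block matrix with block $\bH_{uv}(\xi_r)$ in row
$r$ and column $(u,v)$. After a permutation of its rows, the matrix
$[\bG_0,\dots,\bG_{n-1}]$ equals $[\,\bI\mid k^{-1/2}\bPhi^T]$. Condition (b)
with $m=1$ gives $\|\bH_{uv}(\xi_r)\|\le\Gamma$. Hence
$\|k^{-1/2}\bPhi\|\le\Gamma\sqrt s$.

Suppose that $\cI$ omits a set $T$ of $m$ uncoded workers. It then contains a
set $R$ of $m\le s$ parity workers. If $m=0$, then $\kappa(\bG_\cI)=1$.
Otherwise, let $\bPhi_{R,T}$ be the corresponding square submatrix of $\bPhi$.
For a vector $\bc=(\bc_{uv})_{(u,v)\in T}$, the polynomial
$\bff=\sum_T\bH_{uv}\bc_{uv}$ is a combination of order $m$, and the blocks of
$\bPhi_{R,T}\bc$ are the values $\bff(\xi_r)$, $r\in R$. Write
$\bff(\eta\xi)=\bg+\be$ as in \eqref{eq:contract}. By \eqref{eq:beta},
\[
|\bg|\le\beta\big(\|\bPhi_{R,T}\bc\|+|\be|\big)
\le\beta\|\bPhi_{R,T}\bc\|+|\bg|/2 .
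\]
Together with (a) and \eqref{eq:contract}, this gives
\[
\|\bc\|\le\Lambda^h|\bff_{<m}|\le\Lambda^h\eta^{1-s}|\bg|
\le C_1n^\eps\,\|\bPhi_{R,T}\bc\|,\qquad C_1=2\beta\eta^{1-s}\Lambda^2 .
\]
Up to permutations of rows and columns,
\[
\bG_\cI=\begin{bmatrix}\bI&\bE\\ \mathbf 0&k^{-1/2}\bPhi_{R,T}^T\end{bmatrix}
=\begin{bmatrix}\bI&\mathbf 0\\ \mathbf 0&k^{-1/2}\bPhi_{R,T}^T\end{bmatrix}
\begin{bmatrix}\bI&\bE\\ \mathbf 0&\bI\end{bmatrix},
\qquad\|\bE\|\le\Gamma\sqrt s .
\]
Therefore $\|\bG_\cI\|\le1+\Gamma\sqrt s$ and
$\|\bG_\cI^{-1}\|\le(1+\Gamma\sqrt s)\,C_1n^{1/2+\eps}$. None of the constants
depends on $k_A$ or $k_B$.
\end{proof}

\noindent{\bf Complexity Analysis:} Only the parity workers need encoding,
which takes $O(s\ell t(d_A+d_B))$ operations. The cost per worker is again
$O(td_Ad_B/k)$. The decoder subtracts the known blocks and inverts one matrix
of size at most $s\ell^2$, for a total of $O((s\ell^2)^3+s\ell^2d_Ad_B)$
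operations.

\section{Lower Bounds and Comparisons}\label{sec:comp}
The first bound shows that the exponent in Theorem~\ref{thm:few} cannot be
lowered to $1/2$, and that $\ell_A\ell_B\ge1/\eps$ is necessary there when
$s\ge2$.

\begin{theorem}\label{thm:lower}
For every $L\ge1$ there is $c_L>0$ such that every scheme with
$\ell_A\ell_B=L$, $s\ge2$ and $n\ge4s$ has $\kw\ge c_L\,n^{1/2+1/L}$.
\end{theorem}

The second bound explains why size brings no benefit in \cite{RT}.

\begin{theorem}\label{thm:commuting}
Consider a matrix-vector scheme in which the $r$-th block of $\bG_i$ is
$\bX_i^r$, where $\bX_0,\dots,\bX_{n-1}$ are commuting real matrices of any
size. For every integer $m$ with $1\le m\le\min(s,k)$,
\[
\kw\ge\Big(\frac n{832\,m}\Big)^{(m-1)/2}.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:commuting}. For fixed
$s$, Theorem~\ref{thm:commuting} gives $\Omega(n^{(s-1)/2})$. For $s=k=n/2$,
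the choice $m=\lfloor n/2000\rfloor$ gives $e^{\Omega(n)}$ at a rate that does
not depend on the size. The matrix-vector scheme of Theorem~\ref{thm:many} has
exactly this form except that its matrices do not commute, and its rate tends
to zero as the size grows.

At $s=n/2$, complex Gaussian codes have exponential rate $\frac12\ln2$
\cite{shmalo}. The rate $2\ln(11N)/N$ in Theorem~\ref{thm:many} is smaller once
$N\ge35$, where $2N^N$ is already enormous. The sizes and constants in
Theorem~\ref{thm:few} are larger still. We have run no numerical experiments,
and we do not claim an advantage over \cite{RT} at practical values of $n$.

\section{Conclusions and Future Work}\label{sec:conc}
An embedding of bounded size can be far better conditioned than the rotation
embedding, with the same storage, threshold and worker cost. For fixed $s$, the
exponent of $n$ can be brought arbitrarily close to $1/2$. For arbitrary $s$,
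the exponential rate can be brought arbitrarily close to zero, subject to
$N\mid k_A$ in the matrix-matrix case.

Several questions remain. Our size in Theorem~\ref{thm:few} is doubly
exponential in a power of $s/\eps$, while Theorem~\ref{thm:lower} only requires
$\ell_A\ell_B\ge1/\eps$. We do not know whether a single size $\ell(\eps)$ can
give $\kw=O(\sqrt n\binom ns^{\eps})$ for all $s$, which would also cover
intermediate values such as $s\approx\sqrt n$. It would be useful to remove the
condition $N\mid k_A$, and to treat matrices that are split along rows as well
as columns.

\appendices
\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}
Let $b=2^{N-1}$, and let $\alpha_j=e^{2\pi\mathrm ij/(Nb)}$ for $j\in[b]$. The
numbers $\alpha_j^N$ are the $b$-th roots of unity, so their pairwise distances
are at least $4/b$. Let $\cX_0$ consist of the $1\times1$ zero matrix. Obtain
$\cX_h$ from Lemma~\ref{lem:compose} with $\mathcal W_j=\frac12\cX_{h-1}$ for
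every $j$. Then $\cX_h$ is a compatible family of $b^h$ matrices
\[
\bX=\big(\alpha_j\bD\otimes\bI+\tfrac12\bP\otimes\bW\big)^{(j)},\qquad
j\in[b],\ \bW\in\cX_{h-1},
\]
of size $N^{b+b^2+\dots+b^h}$.

By induction, $\|\bX\|\le2$ and $\bX^N=c_\bX\bI$ with $|c_\bX|\le2$. Indeed,
$c_\bX=\alpha_j^N+2^{-N}c_\bW$ lies within $1/b$ of $\alpha_j^N$. For $h\ge1$
this also gives $|c_\bX|\ge1/2$, and hence
$\|\bX^{-1}\|=\|\bX^{N-1}\|/|c_\bX|\le2^N$.

We claim that members $\bX,\bX'$ of $\cX_h$ with different indices satisfy
$\|(\bX-\bX')^{-1}\|\le2^h8^N$. Suppose first that they have different values
of $j$. Then they commute, and
\[
(\bX-\bX')\sum_{p=0}^{N-1}\bX^p\bX'^{\,N-1-p}=(c_\bX-c_{\bX'})\bI,\qquad
|c_\bX-c_{\bX'}|\ge2/b .
\]
So the inverse has norm at most $N2^{N-1}b/2\le8^N$. If they have the same $j$,
then $\bX-\bX'=\frac12(\bP\otimes(\bW-\bW'))^{(j)}$, and the claim follows from
the claim for $h-1$.

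Take $h=N$. The family $\cX_N$ has $J$ members, of size at most $N^{2^{N^2}}$.
By Lemma~\ref{lem:lagrange}, the block Vandermonde matrix of any $m\le s$ of
them has an inverse of norm at most $\sqrt s\,(3\cdot16^N)^{s-1}$. Raising all
exponents by $p<s$ multiplies the $i$-th block-column by $\bX_{x_i}^p$. This
increases the norm of the inverse by a factor of at most $2^{N(s-1)}$. Since
$\sqrt s\,3^{s-1}\le4^s\le2^{Ns}$, the result is at most $2^{6Ns}$. By
\eqref{eq:real}, the real matrices $\bY=\cR(\bX)$, $\bX\in\cX_N$, satisfy the
same bounds.\qed

\section{Proof of Lemma~\ref{lem:seed}}\label{app:seed}
Clearly $\bF_x(0)=\bI$ and $|\bF_x|\le s\le K$. Fix integers $m_x$ with sum
$m$, where $1\le m\le s$. Let $\bM$ be the matrix that maps the coefficients of
the $\bc_x$ to those of $\bff_{<m}$. Its block-rows are indexed by $r\in[m]$,
and its block-columns by the pairs $(x,j)$ with $0\le j<m_x$. The corresponding
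block is $\lambda^{(r-j)^2}\bY_x^{r-j}$ if $r\ge j$, and zero otherwise. We
rescale $\bM$ so that it is nearly block diagonal.

For $0\le j<\max_xm_x$, let $n_j\ge1$ be the number of $x$ with $m_x>j$. These
numbers sum to $m$. Cut $[m]$ into consecutive intervals $R_0,R_1,\dots$ of
lengths $n_0,n_1,\dots$. Let $r_j=\min R_j$, so that $r_j\ge j$. Define
\[
v_0=0,\qquad v_j=v_{j-1}+2(j-r_j),\qquad\psi_r(j)=(r-j)^2-v_j .
\]
Then $v_j\le0$, and
\[
\psi_r(j)-\psi_r(j-1)=2(r_j-r)-1 .
\]
This difference is at most $-1$ if $r_j\le r$, and at least $1$ otherwise. So
$\psi_r$ attains its minimum $u_r$ at the $j$ with $r\in R_j$, and it is at
least $u_r+1$ at every other $j$. Moreover $u_r\le\psi_r(0)\le(s-1)^2$.

It follows that
\[
\bM=\diag(\lambda^{u_r}\bI)\,(\bM_0+\bE)\,\diag(\lambda^{v_j}\bI),
\]
where $\bM_0$ and $\bE$ are as follows. The matrix $\bM_0$ is block diagonal,
with one diagonal part for each $j$. That part has the blocks $\bY_x^{r-j}$ for
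$r\in R_j$ and $m_x>j$. Lemma~\ref{lem:tree} with $p=r_j-j$ gives
$\|\bM_0^{-1}\|\le2^{6Ns}$. Every block of $\bE$ has norm at most
$\lambda2^{s-1}$, so $\|\bE\|\le s\lambda2^{s-1}\le\frac12\,2^{-6Ns}$. Hence
$\|\bM^{-1}\|\le2\cdot2^{6Ns}\lambda^{-(s-1)^2}$, and
\[
\sum_x|\bc_x|\le\sqrt s\,\|\bM^{-1}\|\,|\bff_{<m}|
\le\lambda^{-(s-1)^2-1}|\bff_{<m}|\le K|\bff_{<m}| .
\]
The matrices $\bY_x\otimes\bI$ and $\bI\otimes\bY_x$ obey the norm bounds of
Lemma~\ref{lem:tree}, so the same proof applies to them.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Assume that $\kw$ is finite, and number the workers so that $\|\bG_0\|$ is
largest. Fix a set $E$ of $s-2$ workers other than $0$. Consider the vectors
$\by=(\by_i)_{i\in[n]}$, with $\by_i\in\mathbb R^L$, such that
$\sum_i\bG_i\by_i=0$ and $\by_i=0$ for $i\in E$. They form a space of dimension
at least $2L$. Let $\mathcal Y$ be a subspace of it of dimension $L+1$, and let
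$\pi_i:\mathcal Y\to\mathbb R^L$ be the map $\by\mapsto\by_i$.

The squared Frobenius norms of the $\pi_i$ sum to $L+1\le2L$. So at least $n/2$
indices satisfy $\|\pi_i\|\le2\sqrt{L/n}$, and at least $n/4\ge2$ of them lie
outside $E\cup\{0\}$. For each of these, choose a unit vector in $\ker\pi_i$.
The unit sphere of $\mathcal Y$ has dimension $L$. By comparing volumes, two of
the chosen vectors, say those for $i$ and $j$, are within distance
$C_Ln^{-1/L}$, where $C_L$ depends only on $L$.

Let $\by$ be the vector chosen for $i$. It vanishes on $E\cup\{i\}$, and
\[
\|\by_j\|\le\sigma:=2\sqrt L\,C_L\,n^{-1/2-1/L}.
\]
Let $\cI$ be the complement of $E\cup\{i,j\}$. Then
$\bG_\cI\by_\cI=-\bG_j\by_j$. Since $0\in\cI$, this vector has norm at most
$\sigma\|\bG_\cI\|$. On the other hand $\|\by_\cI\|\ge1-\sigma$. Hence
$\kappa(\bG_\cI)\ge1/\sigma-1$. As $\kappa(\bG_\cI)\ge1$, we conclude that
$\kappa(\bG_\cI)\ge1/(2\sigma)$.\qed

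\section{Proof of Theorem~\ref{thm:commuting}}\label{app:commuting}
We may assume that $m\ge2$, that $n>832m$, and that $\kw$ is finite. The
$\bX_i$ have a common complex eigenvector $\by$, with eigenvalues $x_i$. On
$\mathbb C^k\otimes\by$, the matrix $\bG_\cI$ acts as the scalar Vandermonde
matrix $\bV_\cI$ with columns $\bg_i=(1,x_i,\dots,x_i^{k-1})^T$. Hence
$\kappa(\bV_\cI)\le\kw$, and the $x_i$ are distinct.

Let $i\ne j$, and let $T$ be a set of $k-1$ indices other than $i$ and $j$. By
Lagrange's formula, the entry of $\bV_{T\cup\{j\}}^{-1}\bg_i$ at position $j$
is $\prod_{a\in T}(x_i-x_a)/(x_j-x_a)$. Its modulus is at most
$\kw\|\bg_i\|/\|\bg_j\|$. Exchange $i$ and $j$, use a second such set $T'$, and
multiply the two inequalities. This gives
\begin{equation}\label{eq:cross}
\kw^2\ge\prod_{a\in T}\frac{|x_i-x_a|}{|x_j-x_a|}
\prod_{a'\in T'}\frac{|x_j-x_{a'}|}{|x_i-x_{a'}|}.
\end{equation}

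The right side does not change when the points are translated or scaled. We may
thus assume that $S=[-\frac12,\frac12]^2$ is a smallest axis-parallel closed
square containing at least $n/26$ of the points. The square $[-2,2]^2$ is
covered by $25$ squares smaller than $S$. So more than $n/26$ of the points lie
outside it. These have modulus greater than $2$, and their reciprocals lie in
$S$.

Cut $S$ into $g^2$ equal cells, where $g=\lfloor\sqrt{n/(26m)}\rfloor$, and put
$\rho=\sqrt2/g$. By the pigeonhole principle there are disjoint sets $I_1,I_2$
of $m$ indices each with the following properties. The points of $I_1$ have
modulus at most $1$ and pairwise distances at most $\rho$. The points of $I_2$
have modulus greater than $2$, and their reciprocals have pairwise distances at
most $\rho$.

Choose $i\in I_1$ and $j\in I_2$. Since $m\le\min(s,k)$, there is a set $R$ of
$k-m$ indices outside $I_1\cup I_2$. Take $T=R\cup(I_2\setminus\{j\})$ and
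$T'=R\cup(I_1\setminus\{i\})$. The factors from $R$ cancel in
\eqref{eq:cross}. The others form $m-1$ pairs $(a,a')$, and for each pair
\[
\frac{|x_i-x_a|\,|x_j-x_{a'}|}{|x_j-x_a|\,|x_i-x_{a'}|}
\ge\frac{(|x_a|/2)(|x_j|/2)}{\rho|x_j||x_a|\cdot\rho}
=\frac{g^2}8\ge\frac n{832\,m}.
\]
This proves the theorem.\qed

\end{document}
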